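# Binary surveillance of epidemics: optimal rates under delayed and blurred testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the noise intensity of an Ornstein–Uhlenbeck prevalence can be recovered from binary tests whose detection probability is nondecreasing in the prevalence. The initial state is known, and all three parameters are unknown within a compact set. With $N$ equispaced tests on a fixed time window, the best possible error is of order $N^{-1/4}$ if one response curve is used throughout. It is $N^{-1/3}$ if the curves follow a schedule drawn up in advance, and $N^{-1/2}$ under immediate feedback. More generally, we find the minimax risk over all testing protocols, up to constants, as a function of the horizon, the sampling step, the reporting delay and the sharpness of the test. The lower bounds come from a multiscale inequality for the Fisher information of the exact likelihood.

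## 1. Introduction

Environmental surveillance often returns one bit per sample: a pathogen is detected or it is not. The operator still has choices to make. The detection threshold can be moved, for instance by diluting the sample, and it can be moved in response to earlier results once the laboratory has reported them. This paper measures what those choices are worth.

Bronstein, Engblom and Marin [3] model the prevalence as an Ornstein–Uhlenbeck (OU) process. Working with a stationary pseudo-likelihood, they show that one sharp threshold leaves a curve of parameters unidentified and that a second threshold restores consistency. They also give a conditional consistency theorem aimed at sigmoidal responses. Their singular curve is parametrized by the noise intensity $\sigma$. We ask how much information about $\sigma$ any repair of this kind can recover.

The closest rate results concern volatility estimation under a prescribed kind of noise. Gloter and Jacod [8] proved that $N^{-1/4}$ is optimal under additive Gaussian errors, and pre-averaging attains this rate under more general noise [9]. Bibinger, Jirak and Reiß [1] found the optimal rate $N^{-1/3}$ under one-sided errors. Rounded observations are treated in [12]. Threshold design has been studied for the mean of independent observations [10, 11], and for tracking a Wiener process of known variance [5]. We know of no earlier bound for $\sigma$ that holds over all monotone tests, or that accounts for delayed feedback.

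We prove two such bounds. Let $h\le1$ be the sampling step and $T\ge1$ the horizon, with a known initial state and a compact parameter set. First, no fixed nondecreasing response gives an error of smaller order than $h^{1/4}T^{-1/2}$, however irregular it is and however it is tuned to $h$. The logistic curve attains this order when $T\sqrt h\le1$. Second, suppose that the responses may vary, that results arrive after a delay $d\ge h$, and that each test has blur $w\in[0,1]$ in the sense of Definition 2.1. Then the minimax error is of order $\sqrt{\ell/T}$, where

$$
\ell=\max\{(hR)^{2/3},(hwR)^{1/2}\},\qquad R=\max\{w,\sqrt{\min(d,1)}\}. \tag{1.1}
$$

Neither result loses a logarithmic factor.

The model is set up in §2 and the information inequality is proved in §3. The main theorems are in §4. Their consequences for Bayesian inference and for the filters of [3] are drawn in §5, and §6 concludes.

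## 2. The observation model

### 2.1. Linear noise dynamics

Let

$$
dX(t)=\mu(\alpha-X(t))\,dt+\sigma\,dW(t),\qquad X(0)=x_0, \tag{2.1}
$$

with $x_0$ known. The parameter $u=(\alpha,\mu,\sigma)$ lies in a product $\Theta$ of compact intervals, on which $\mu>0$ and $\sigma\in[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$. When (2.1) is the linear noise approximation of an SIS epidemic, $\sigma^2/2$ is the endemic number of new cases per unit time.

Put $\theta=\log\sigma$, $t_i=ih$ and $X_i=X(t_i)$. Throughout, $0<h\le1$ and $T=Nh\ge1$. The positive constants $c,C$ depend only on $\Theta$ and $x_0$. We use the standard bounds

$$
\|X(t)\|_p\le C_p,\qquad \Big\|\sup_{t\le t'\le t+\delta}|X(t')-X(t)|\Big\|_p\le C_p\sqrt\delta. \tag{2.2}
$$

### 2.2. Testing protocols

**Definition 2.1** (*Protocol*). A protocol with delay $d\in[h,\infty]$ has a random seed $\zeta$, independent of $X$, whose law does not depend on $u$. Given $X$, $\zeta$ and the earlier results, $Y_i$ is Bernoulli with mean $s_i(X_i)$. The *response* $s_i:\mathbf R\to[0,1]$ is nondecreasing, and is chosen measurably from $\zeta$ and those $Y_j$ with $t_j\le t_i-d$. The protocol has *blur* $w\in[0,1]$ if $\psi_i=\arcsin\sqrt{s_i}$ always satisfies

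$$
w\,|\psi_i(x)-\psi_i(x')|\le|x-x'|.
$$

Thus $d=\infty$ means no feedback, and $w=0$ places no restriction on sharpness. The tests

$$
Y_i=\mathbf 1\{X_i+w\varepsilon_i>c_i\},\qquad \varepsilon_i\text{ independent standard logistic}, \tag{2.3}
$$

have blur $w$ for every choice of thresholds $c_i$.

The data are $(\zeta,Y_1,\dots,Y_N)$. We write $\mathcal I(u)$ for their Fisher information about $\theta$, with $\alpha$ and $\mu$ held fixed. The usual two-point argument turns a bound on $\mathcal I$ into a bound on the risk.

**Lemma 2.2** (*From information to risk*). *If $\mathcal I\le A$ on $\Theta$, with $A\ge1$, then every estimator satisfies $\sup_\Theta\mathbb E|\hat\sigma-\sigma|\ge cA^{-1/2}$.*

*Proof.* Fix $\alpha,\mu$ and choose admissible $\theta,\theta'$ at distance $\min\{1,\log(\sigma_+/\sigma_-)\}A^{-1/2}$. The total variation distance between the two laws is at most $|\theta-\theta'|\sqrt A/2\le1/2$. The two risks therefore add up to at least $|\sigma-\sigma'|/2$. ∎

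## 3. A multiscale information bound

We disclose part of the latent path and bound the information in the enlarged data. This device is used at a single time scale in [1]. Here the scale is chosen locally from the path itself, and the tests may be adaptive.

### 3.1. Weakly informative tests

We first treat a group of tests whose responses vary little over the possible states. The bound is independent of both the number of tests and the dimension.

**Lemma 3.1** (*Bounded information*). *Let $\eta_1,\dots,\eta_p$ be independent $\mathcal N(0,e^{2\theta})$ variables, and let $X_1,\dots,X_n$ be affine functions of $\eta$ with coefficients free of $\theta$. Given $\eta$ and $Y_{<i}$, let $Y_i$ be Bernoulli with mean $s_i(X_i)$, where $s_i$ may depend on $Y_{<i}$. Put $G=\{|\eta_j|\le b_j\text{ for all }j\}$, fix $\theta_0$, and assume:*

1. *$\sum_j\mathbf P_{\theta_0+1}(|\eta_j|>b_j)^{1/4}\le1/2$.*
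2. *On $G$, all the $X_i$ lie in an interval $J$. For every history the oscillation of $\psi_i$ on $J$ is at most $\delta_i$, where the $\delta_i$ are deterministic and $\sum_i\delta_i^2\le1$.*

*Then at $\theta=\theta_0$ the score $S=\sum_j(e^{-2\theta}\eta_j^2-1)$ satisfies $\operatorname{Var}(\mathbb E[S\mid G,Y]\mid G)\le C$, with $C$ absolute.*

*Proof.* Let $\nu_\theta(y)=\mathbf P_\theta(G,Y=y)$, and let primes denote derivatives in $\theta$. We have $\mathbf P_{\theta_0}(G)\ge1/2$ and $\mathbb E[S\mid G,Y=y]=\nu'(y)/\nu(y)$. It thus suffices to bound $\sum_y\nu'(y)^2/\nu(y)$ at $\theta_0$, the sum being over $\nu(y)>0$.

**Step 1.** We remove the denominator by Glaeser's argument [7]; see [2] for related bounds on Fisher information. Let $M(y)=\sup_{|\theta-\theta_0|\le1}|\nu_\theta''(y)|$. Since $\nu\ge0$, Taylor's formula gives $|\nu'|\le\nu/t+tM/2$ at $\theta_0$ for $0<t\le1$. Choosing $t^2=\nu/(\nu+M)$ gives

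$$
\frac{\nu'^2}{\nu}\le\frac94(\nu+M),\qquad\text{while}\qquad M\le\int_{\theta_0-1}^{\theta_0+1}\big(|\nu_\theta''|+|\nu_\theta'''|\big)\,d\theta.
$$

It remains to prove

$$
\sum_y|\partial_\theta^k\nu_\theta(y)|\le C\qquad\text{for } k=2,3\text{ and }|\theta-\theta_0|\le1. \tag{3.1}
$$

Fix such $k$ and $\theta$. Expectations and norms below refer to the law of $\eta$ at this $\theta$.

**Step 2.** Given $y_{<i}$, let $s^\pm=\sin^2\psi^\pm$ be the supremum and infimum of $s_i$ on $J$, and put $\bar s_i=(s^++s^-)/2$. Let $Q$ be the law on $\{0,1\}^n$ under which $y_i$, given $y_{<i}$, has mean $\bar s_i$. Define

$$
g_i(y,x)=\frac{(s_i(x)-\bar s_i)(y_i-\bar s_i)}{\bar s_i(1-\bar s_i)}\,\mathbf 1_J(x),
$$

with $g_i=0$ if $\bar s_i\in\{0,1\}$. We have $s^+-s^-=\sin(\psi^++\psi^-)\sin(\psi^+-\psi^-)$ and $4\bar s_i(1-\bar s_i)\ge\sin^2(\psi^++\psi^-)$. Hence, for every $x$,

$$
\sum_{y_i}Q(y_i\mid y_{<i})\,g_i=0,\qquad \sum_{y_i}Q(y_i\mid y_{<i})\,g_i^2\le\delta_i^2. \tag{3.2}
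$$

Let $f_\theta$ be the density of $\eta$. Put $D=\partial_\theta^kf_\theta/f_\theta$, $H=\mathbf 1_GD$ and $\Pi_i=\prod_{j\le i}(1+g_j(y,X_j))$. Then $\partial_\theta^k\nu_\theta(y)=Q(y)\,\mathbb E[H\Pi_n]$.

**Step 3.** For a set of indices $A$, write $X_A=(X_i)_{i\in A}$ and

$$
e_i(A)=\sum_yQ(y)\,\big\|\mathbb E[H\Pi_i\mid X_A]\big\|_2^2.
$$

By Cauchy–Schwarz, the sum in (3.1) is at most $e_n(\emptyset)^{1/2}$. Expand $\Pi_i=\Pi_{i-1}+g_i\Pi_{i-1}$. The cross term vanishes by (3.2). In the last term, condition first on $X_{A\cup\{i\}}$, then apply Jensen's inequality and (3.2). This gives $e_i(A)\le e_{i-1}(A)+\delta_i^2e_{i-1}(A\cup\{i\})$, and by iteration

$$
e_n(\emptyset)\le\sum_Ae_0(A)\prod_{i\in A}\delta_i^2. \tag{3.3}
$$

**Step 4.** By inclusion–exclusion, $\mathbf 1_G=\sum_B(-1)^{|B|}\mathbf 1_{F_B}$, where $F_B=\{|\eta_j|>b_j\text{ for all }j\in B\}$. Observing $(X_A,\eta_B)$ amounts to observing the projection of $\eta$ on a fixed subspace of dimension $r\le|A|+|B|$. So $\mathbb E[D\mid X_A,\eta_B]$ is the counterpart of $D$ in dimension $r$. This is a fixed polynomial of degree $k$ in $r$ and a $\chi^2_r$ variable, and its $L^4$ norm is at most $C(1+r)^3\le C2^r$. By Jensen's and Hölder's inequalities and assumption 1,

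$$
e_0(A)^{1/2}\le C\sum_B2^{|A|+|B|}\,\mathbf P(F_B)^{1/4}=C2^{|A|}\prod_j\big(1+2\mathbf P(|\eta_j|>b_j)^{1/4}\big)\le C2^{|A|}.
$$

Now (3.3) gives $e_n(\emptyset)\le C\prod_i(1+4\delta_i^2)\le C$, which proves (3.1). ∎

### 3.2. Disclosure of the path

Consider (2.1) on a window $[0,\tau]$ with $\tau=2^Lh\le1$, started from an arbitrary point $x$. A *node* is a dyadic subinterval $v=[v_-,v_+]$ of the window with length $|v|\ge2h$. The responses may depend on all earlier results. Let $\omega_i(z,r)$ be a deterministic bound, valid for every history, on the oscillation of $\psi_i$ over $[z-r,z+r]$.

**Proposition 3.2** (*Multiscale bound*). *There are random positive integers $K_v$ with*

$$
\mathbb E[K_v^4\mid X(v_-)]\le C(1+|X(v_-)|)^4 \tag{3.4}
$$

*and the following property. Call $v$ active if*

$$
\sum_{v_-<t_i<v_+}\omega_i\big(X(v_-),K_v\sqrt{|v|}\big)^2>1.
$$

*Then the Fisher information about $\theta$ in $(X(\tau),Y_1,\dots,Y_{2^L})$ is at most $C\big(1+\sum_v\mathbf P(v\text{ is active})\big)$. The constants do not depend on $x$.*

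*Proof.* **Step 1: coordinates.** We use Lévy's midpoint construction. For a node $v$ with midpoint $v_0$,

$$
X(v_0)-\alpha=\frac{X(v_-)+X(v_+)-2\alpha}{2\cosh(\mu|v|/2)}+\Big(\frac{\tanh(\mu|v|/2)}{2\mu}\Big)^{1/2}\eta_v. \tag{3.5}
$$

The $\eta_v$, together with the normalized innovation $\eta_*$ of $X(\tau)$, are independent $\mathcal N(0,\sigma^2)$ variables. The sampled path is an affine function of them, with coefficients free of $\theta$. Let $S$ be the sum of $\eta^2/\sigma^2-1$ over all these coordinates. The information to be bounded is the second moment of $\mathbb E[S\mid X(\tau),Y]$.

Say that a node $v'\subseteq v$ has depth $j$ in $v$ if $|v'|=2^{-j}|v|$. For $t\in v$, the conditional mean of $X(t)-\alpha$ given the endpoints combines $X(v_\pm)-\alpha$ with nonnegative weights, whose sum lies in $[1-C|v|^2,1]$. In (3.5) each endpoint has weight at most $1/2$, and $\eta_v$ has coefficient at most $\sqrt{|v|}/2$. Iterating (3.5) therefore gives, for $t_i\in v$,

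$$
|X_i-X(v_-)|\le|X(v_+)-X(v_-)|+C|v|(1+|X(v_-)|)+\sqrt{|v|}\sum_{j\ge0}2^{-j/2}\max_{v'\text{ of depth }j}|\eta_{v'}|. \tag{3.6}
$$

Let $\xi$ be standard normal. Put $b_j=b_0(j+1)$, with $b_0$ so large that

$$
\sum_{j\ge0}2^j\,\mathbf P(e\sigma_+|\xi|>b_j)^{1/4}\le1/2. \tag{3.7}
$$

A node $v'$ of depth $j$ in $v$ is an *outlier* of $v$ if $|\eta_{v'}|>b_j$. Define

$$
K_v=\Big\lceil C_0\Big(1+|X(v_-)|+\frac{|X(v_+)-X(v_-)|}{\sqrt{|v|}}+\sum_{\text{outliers }v'\text{ of }v}|\eta_{v'}|\Big)\Big\rceil.
$$

For $C_0$ large enough, (3.6) gives

$$
|X_i-X(v_-)|\le K_v\sqrt{|v|}\qquad\text{for all }t_i\in v. \tag{3.8}
$$

The sum over outliers is independent of $X(v_-)$. Its $L^4$ norm is at most $\sum_j2^j\|\sigma\xi\mathbf 1\{\sigma|\xi|>b_j\}\|_4\le C$. Together with the Gaussian law of the increment, this proves (3.4).

**Step 2: disclosure.** Disclose $\eta_*$ and inspect the whole window, if it is a node. To *inspect* $v$, disclose its outliers and their coordinates. The path at the endpoints of $v$ is already known, so this determines $K_v$. If $v$ is active, disclose $\eta_v$ and inspect those halves of $v$ that are nodes. Otherwise call $v$ a *leaf*. Let $\mathcal G$ denote everything disclosed, and let $n_*$ be the number of inspected nodes. Then

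$$
n_*\le1+2\,\#\{\text{active nodes}\}. \tag{3.9}
$$

This procedure is a finite sequence of questions of the form "is $|\eta_{v'}|>b$, and if so, what is its value?", where $b=0$ discloses the coordinate outright. Each question concerns one coordinate and is chosen from the earlier answers. At every stage the undisclosed coordinates are therefore independent. Each is a normal variable conditioned to a symmetric interval, whose probability is at least $1/2$ by (3.7).

After a question at level $b$, the conditional mean of $\eta_{v'}^2/\sigma^2$ is its actual value if the answer is yes, and a constant in $[0,b^2/\sigma^2]$ otherwise. The resulting martingale increment of the conditional mean of $S$ thus has conditional variance at most $2\,\mathbb E[\xi^4\mathbf 1\{\sigma|\xi|>b\}]$. Each inspected node involves at most $2^j$ questions at level $b_j$ and one at level $0$. Summing,

$$
\mathbb E\big(\mathbb E[S\mid\mathcal G]\big)^2\le2+C\,\mathbb En_*. \tag{3.10}
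$$

**Step 3: the leaves.** Since $b_j$ increases with $j$, an outlier of an ancestor of $v$ that lies in $v$ is also an outlier of $v$. The undisclosed coordinates in a leaf $v$ are thus exactly its non-outliers, each conditioned on $|\eta_{v'}|\le b_j$ with $j$ its depth. Let $S_v$ be their contribution to $S$.

Every $X_i$ is either known from $\mathcal G$ or depends on the undisclosed coordinates of a single leaf. The likelihood of $Y$ is a product over $i$, so the conditional law of these coordinates given $(\mathcal G,Y)$ is a product over the leaves. The factor for $v$ involves only results obtained before time $v_+$. Given $\mathcal G$ and the results up to time $v_-$, the coordinates in $v$ still have their truncated normal law. Consequently, given $\mathcal G$, the terms of

$$
\mathbb E[S\mid\mathcal G,Y]-\mathbb E[S\mid\mathcal G]=\sum_{\text{leaves }v}\big(\mathbb E[S_v\mid\mathcal G,Y]-\mathbb E[S_v\mid\mathcal G]\big)
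$$

are martingale differences in time order. Lemma 3.1 bounds each conditional variance by $C$. Its first assumption follows from (3.7), and its second from (3.8) and the inactivity of $v$. With (3.10) we obtain $\mathbb E(\mathbb E[S\mid\mathcal G,Y])^2\le2+C\,\mathbb En_*$. Jensen's inequality and (3.9) finish the proof. ∎

**Lemma 3.3** (*Counting active nodes*). *Suppose that for every node $v$ of length $\lambda$ and every integer $k\ge1$, the set*

$$
E_{v,k}=\Big\{z:\sum_{v_-<t_i<v_+}\omega_i(z,k\sqrt\lambda)^2>1\Big\}
$$

*has Lebesgue measure at most $M(\lambda,k)$. Then*

$$
\sum_{|v|=\lambda}\mathbf P(v\text{ is active})\le1+C(1+|x|)^4\sqrt\tau\,\sum_{k\ge1}\frac{M(\lambda,k)}{k^4\lambda}.
$$

*Proof.* The node with $v_-=0$ contributes at most 1. For the others, the Gaussian density $f$ of $X(v_-)$ satisfies $(1+|z|)^4f(z)\le C(1+|x|)^4v_-^{-1/2}$. By (3.4) and Markov's inequality,

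$$
\mathbf P\big(K_v=k,\ X(v_-)\in E_{v,k}\big)\le C(1+|x|)^4\,v_-^{-1/2}\,k^{-4}M(\lambda,k).
$$

Sum over $k$ and $v$, using $\sum v_-^{-1/2}\le2\sqrt\tau/\lambda$. ∎

To pass to the whole horizon, cover $[0,T]$ by at most $2T/\tau$ windows, continuing the protocol past $T$ with any admissible tests. Disclose $X$ at the ends of the windows. The Markov property and the chain rule for Fisher information give

$$
\mathcal I(u)\le\sum_{\text{windows}}\mathbb E\big[\text{information in the window, given the seed and all earlier data}\big]. \tag{3.11}
$$

By (2.2), the factors $(1+|x|)^4$ have bounded expectation in this sum.

## 4. Limits of binary surveillance

### 4.1. A fixed response

A response may be a steep sigmoid, a staircase or a Cantor function, so it can carry information at many scales. Monotonicity forces all these scales to share one budget.

**Theorem 4.1** (*Fixed response*). *Let $s_i=s$ for all $i$, where $s:\mathbf R\to[0,1]$ is any nondecreasing function, possibly depending on $h$ and $T$. Then, with constants independent of $s$ and for every estimator,*

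$$
\sup_\Theta\mathcal I\le CT/\sqrt h,\qquad \sup_\Theta\mathbb E|\hat\sigma-\sigma|\ge c\,h^{1/4}T^{-1/2}.
$$

*Proof.* Use windows of length $\tau\in(1/2,1]$. Let $\Psi$ be the Stieltjes measure of $\arcsin\sqrt s$, which has mass at most $\pi/2$. Take $\omega_i(z,r)=\Psi([z-r,z+r])$.

Fix $k$, and call a half-open dyadic interval $J\subset\mathbf R$ *heavy* if $\Psi(J)>k\sqrt h/|J|$. The lengths of heavy intervals are bounded below, so each contains a minimal one. The minimal ones are disjoint. The reciprocal lengths of all dyadic intervals containing a given $J$ add up to $2/|J|$. Therefore

$$
\sum_{J\text{ heavy}}\frac1{|J|}\le\sum_{J\text{ minimal}}\frac2{|J|}\le\sum_{J\text{ minimal}}\frac{2\Psi(J)}{k\sqrt h}\le\frac\pi{k\sqrt h}. \tag{4.1}
$$

For a node $v$ of length $\lambda$, put $r=k\sqrt\lambda$ and let $\rho\in[2r,4r)$ be a power of two. If $z\in E_{v,k}$, then $\Psi([z-r,z+r])>\sqrt{h/\lambda}\ge2k\sqrt h/\rho$. The interval $[z-r,z+r]$ meets at most two dyadic intervals of length $\rho$, so one of them is heavy. We may thus take $M(\lambda,k)=2\rho\,n(\rho)$, where $n(\rho)$ counts the heavy intervals of length $\rho$.

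Now $\lambda>\rho^2/(16k^2)$, and each $\rho$ arises from at most two node lengths. By (4.1),

$$
\sum_\lambda\frac{M(\lambda,k)}\lambda\le64k^2\sum_\rho\frac{n(\rho)}\rho\le\frac{64\pi k}{\sqrt h}.
$$

Proposition 3.2 and Lemma 3.3 bound the information in a window by $C(1+L)+C(1+|x|)^4h^{-1/2}$. Since $1+L\le Ch^{-1/2}$, the theorem follows from (3.11) and Lemma 2.2. ∎

A version of pre-averaging [9] shows that this bound is sharp.

**Proposition 4.2** (*The logistic response is rate optimal*). *For $s(x)=1/(1+e^{-x})$ and $T\sqrt h\le1$, there is an estimator with $\sup_\Theta\mathbb E|\hat\sigma-\sigma|\le Ch^{1/4}T^{-1/2}$.*

*Proof.* Let $m=\lceil h^{-1/2}\rceil$ and $\lambda=mh\in[\sqrt h,2\sqrt h]$. Form $n=\lfloor T/(4\lambda)\rfloor$ cycles of $4m$ tests. If $n=0$, a constant estimator suffices. In cycle $k$, let $Z_1,\dots,Z_4$ be the mean results of the four quarters, and set

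$$
V_k=\lambda^{-1}(Z_4-Z_1)(Z_3-Z_2),\qquad D_k=Z_1Z_2(1-Z_3)(1-Z_4).
$$

The process $p=s(X)$ satisfies $dp=b(X)\,dt+\sigma p(1-p)\,dW$, with $b$ bounded and Lipschitz uniformly on $\Theta$. Let $D_k^*$ be the value of $p^2(1-p)^2$ at the start of cycle $k$.

Given the path, the $Z_a$ are independent and unbiased for the quarter means of $p$, with $L^4$ errors at most $Cm^{-1/2}\le C\sqrt\lambda$. So $V_k$ is bounded in $L^2$. Freezing $b(X)$ at the start of the cycle changes the increments of $p$ by $O(\lambda^{3/2})$ in $L^4$. For times $r_1<\dots<r_4$ in the cycle, Itô's isometry and Itô's formula for $p^2(1-p)^2$ then give, with errors in $L^2$,

$$
\mathbb E\big[(p(r_4)-p(r_1))(p(r_3)-p(r_2))\mid\text{past}\big]=\sigma^2(r_3-r_2)D_k^*+O(\lambda^2).
$$

Averaging over the quarters gives $\mathbb E[V_k\mid\text{past}]=\sigma^2D_k^*+O(\lambda)$. Also $\mathbb E[D_k\mid\text{past}]=D_k^*+O(\lambda)$, because increments of $p$ within a cycle have conditional mean and second moment $O(\lambda)$. Write bars for averages over cycles. Orthogonality of martingale differences shows that

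$$
\mathcal E=|\bar V-\sigma^2\bar D^*|+|\bar D-\bar D^*|\qquad\text{satisfies}\qquad\|\mathcal E\|_2\le C(n^{-1/2}+\lambda).
$$

Let $\hat\sigma^2$ be the projection of $\bar V/\bar D$ on $[\sigma_-^2,\sigma_+^2]$, or $\sigma_-^2$ if $\bar D=0$. Separating the cases $\bar D\ge\bar D^*/2$ and $\bar D<\bar D^*/2$ gives $|\hat\sigma-\sigma|\le C\mathcal E/\bar D^*$. Since $p(1-p)\ge e^{-|X|}/4$, Jensen's inequality gives $\|1/\bar D^*\|_2\le C$. By Cauchy–Schwarz the risk is at most $C(h^{1/4}T^{-1/2}+\sqrt h)$. The first term dominates when $T\sqrt h\le1$. ∎

### 4.2. Delayed feedback

We now allow the responses to vary. The quantities in (1.1) satisfy $\sqrt h\le R\le1$ and

$$
h\le\ell\le R\sqrt h\le R^2,\qquad \ell^{3/2}\min\{1,\sqrt\ell/w\}\le hR. \tag{4.2}
$$

The last inequality follows by considering which term attains the maximum in (1.1). Ratios with $w=0$ in the denominator are read as $+\infty$.

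**Theorem 4.3** (*Lower bound for all protocols*). *For every protocol with delay $d\in[h,\infty]$ and blur $w\in[0,1]$, and every estimator,*

$$
\sup_\Theta\mathcal I\le CT/\ell,\qquad \sup_\Theta\mathbb E|\hat\sigma-\sigma|\ge c\sqrt{\ell/T}.
$$

*Proof.* Use windows of length $\tau=2^Lh\in(R^2/2,R^2]$. A window has at most $2\tau/\ell$ nodes longer than $\ell$. By (4.2), also $1+L\le C\sqrt{\tau/h}\le C\tau/\ell$. In view of Proposition 3.2, (3.11) and Lemma 2.2, it suffices to prove

$$
\sum_{|v|\le\ell}\mathbf P(v\text{ is active})\le L+C(1+|x|)^4\,\tau/\ell. \tag{4.3}
$$

*Case 1: $R^2=\min(d,1)$.* Here $\tau\le d$, so the seed and the earlier data determine all responses in the window. We may take $\omega_i(z,r)=\psi_i(z+r)-\psi_i(z-r)$. Monotonicity gives $\int\omega_i(z,r)\,dz\le\pi r$, and the blur condition gives $\omega_i\le2\min\{1,r/w\}$. A node of length $\lambda$ has fewer than $\lambda/h$ interior tests. By Markov's inequality we may take

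$$
M(\lambda,k)=2\pi k^2h^{-1}\lambda^{3/2}\min\{1,\sqrt\lambda/w\}.
$$

For $\lambda\le\ell$, (4.2) gives $M(\lambda,k)/\lambda\le2\pi k^2\sqrt{\lambda/\ell}\;R/\ell$. Sum the bound of Lemma 3.3 over the node lengths $\lambda\le\ell$. The series is geometric and $R\sqrt\tau\le\sqrt2\,\tau$, so (4.3) follows.

*Case 2: $R=w$.* Here $\ell=w\sqrt h$. Feedback may occur within the window, but $\omega_i(z,r)=2r/w$ is valid for every history. An active node of length $\lambda$ must have $4K_v^2\lambda^2>w^2h$, that is, $K_v>\ell/(2\lambda)$. By (3.4) this has probability at most $C(1+|x|)^4(\lambda/\ell)^4$. There are $\tau/\lambda$ nodes of this length, and summing over $\lambda\le\ell$ gives (4.3). ∎

### 4.3. An optimal protocol

The matching protocol uses only the tests (2.3). It follows the prevalence to within order $R$, and spreads its thresholds over that range.

Put $m=\lceil\ell/h\rceil$ and $\lambda=mh\in[\ell,2\ell]$. A *cycle* consists of four consecutive *probes* of $m$ tests each, followed by one spare test. Its duration is $\Lambda=(4m+1)h\le9\ell\le9R^2$. The spare tests drive the classical up-and-down rule [4].

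**Lemma 4.4** (*Tracking*). *Using only the spare tests and the seed, and respecting the delay, one can assign to each cycle a centre $z$ such that $\|\sup_t|X(t)-z|\|_p\le C_pR$ for all $p$. The supremum is over the cycle.*

*Proof.* If $d\ge1$, then $R=1$ and $z=0$ works by (2.2). Otherwise let $\Delta$ be the least multiple of $\Lambda$ with $\Delta\ge R^2$, so that $d\le\Delta\le10R^2$. Put

$$
z_0=x_0,\qquad B_j=\mathbf 1\{X(j\Delta)+w\varepsilon^{(j)}>z_j\},\qquad z_{j+1}=z_j+R(2B_j-1).
$$

Here $B_0$ is simulated from the seed, and the other $B_j$ are spare tests. The value $z_j$ is available from time $j\Delta$ on. It serves as the centre for the cycles in $(j\Delta,(j+1)\Delta]$.

For $j\ge1$, let $j-n$ be the last index before $j$ with a negative result, and take $n=j$ if there is none. In both cases $X((j-n)\Delta)-z_{j-n}\le w|\varepsilon^{(j-n)}|$ and $z_j\ge z_{j-n}+(n-2)R$. Together with the symmetric argument and $w\le R$, this gives

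$$
\frac{|X(j\Delta)-z_j|}R\le2+\max_{1\le n\le j}(A_n-n)_+,\qquad A_n=|\varepsilon^{(j-n)}|+\frac{|X(j\Delta)-X((j-n)\Delta)|}R.
$$

By (2.2), $\|A_n\|_p\le C_p\sqrt n$. Hence $\mathbb E(A_n-n)_+^p\le n^{-p-4}\,\mathbb EA_n^{2p+4}\le C_pn^{-2}$, which is summable. One more application of (2.2) covers the times up to $(j+1)\Delta$. ∎

Each probe uses stratified dithering. Draw a fresh uniform variable $U$ from the seed, and put $U_j=U+j/m\bmod1$ for $j=1,\dots,m$. With $q(y)=\tan(\pi(y-1/2))$, the $j$th test of the probe has threshold $z+Rq(U_j)$. Indexing the results within the probe, define

$$
Z=z+\frac Rm\sum_{j=1}^m\pi\big(1+q(U_j)^2\big)\big(Y_j-\mathbf 1\{q(U_j)<0\}\big).
$$

Let $\tilde X$ be the mean of $X$ over the sampling times of the probe.

**Lemma 4.5** (*Unbiased probes*). *Given the path and all the centres, the variables $Z$ of different probes are independent, and each has mean $\tilde X$. Unconditionally, $\|Z-\tilde X\|_4\le C\sqrt\ell$.*

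*Proof.* The centres do not use the probes, which gives the independence. Condition on the path and the centres, and put

$$
\varphi_e(y)=\pi(1+q(y)^2)\big(\mathbf 1\{q(y)<e\}-\mathbf 1\{q(y)<0\}\big).
$$

This function is nondecreasing in $e$. In $y$ it has integral $e$ and total variation at most $2\pi(1+e^2)$. With $e_j=(X_j-z)/R$ and $\kappa=w/R\le1$, we have

$$
Z=z+\frac Rm\sum_j\varphi_{e_j+\kappa\varepsilon_j}(U_j).
$$

Each $U_j$ is uniform and each $\varepsilon_j$ is centred, so $Z$ has mean $\tilde X$.

Exactly one $U_j$ falls in each interval $[k/m,(k+1)/m)$. Thus every $f$ of bounded variation satisfies

$$
\Big|\sum_jf(U_j)-m\int_0^1f\Big|\le\operatorname{TV}(f). \tag{4.4}
$$

Suppose first that all $e_j$ equal $e$. By (4.4), $\mathbb E[Z\mid U]$ is within $C(1+e^2)R/m$ of $z+Re$. For $r\in\{2,4\}$, the function $|\varphi_{e+\kappa\varepsilon}-\varphi_e|^r$ has integral at most $C\kappa|\varepsilon|(1+e^2+\varepsilon^2)^{r-1}$ and variation at most $C(1+e^2+\varepsilon^2)^r$. Applying (4.4) and integrating over $\varepsilon$,

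$$
\sum_j\mathbb E\big[\,|\varphi_{e+\kappa\varepsilon_j}(U_j)-\varphi_e(U_j)|^r\mid U\big]\le C(1+e^2)^r(1+m\kappa).
$$

Given $U$, the summands of $Z$ are independent. The fourth moment formula for a sum of independent centred variables now gives

$$
\|Z-z-Re\|_4\le C(1+e^2)\Big(\frac{R^2}{m^2}+\frac{Rw}m\Big)^{1/2}\le C(1+e^2)\sqrt\ell,
$$

where the last step uses $m\ge\ell/h$ and (1.1).

In general, monotonicity places $Z$ between the two values obtained by replacing all the $e_j$ by their minimum and by their maximum. The conditional $L^4$ error is therefore at most the oscillation of $X$ over the probe plus $C(1+\max_je_j^2)\sqrt\ell$. Lemma 4.4 and (2.2) complete the proof. ∎

**Theorem 4.6** (*Matching upper bound*). *For all $d\in[h,\infty]$ and $w\in[0,1]$, the protocol above admits an estimator with*

$$
\sup_\Theta\mathbb E(\hat\sigma-\sigma)^2\le C\ell/T.
$$

*Hence the minimax absolute error over all protocols with delay $d$ and blur $w$ is of order $\sqrt{\ell/T}$, uniformly in $h\le1$ and $T\ge1$.*

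*Proof.* If $T<\Lambda$, then $\ell/T>1/9$ and a constant estimator suffices. Otherwise there are $n\ge T/(2\Lambda)$ complete cycles. From the four probes of cycle $k$, form

$$
V_k=\lambda^{-1}\big((Z_4-Z_1)(Z_3-Z_2),\ (Z_4-Z_3)(Z_2-Z_1)\big)\in\mathbf R^2.
$$

Let $V_k^*$ be the same expression with each $Z_a$ replaced by $\tilde X_a$.

**Step 1: the moment map.** Put $y=\mu\lambda$. For the stationary OU process and $j\ge1$,

$$
\operatorname{Cov}(\tilde X_a,\tilde X_{a+j})=\frac{\sigma^2}{2\mu}\,\chi(y)\,e^{-jy},\qquad \chi(y)=\frac1{m^2}\sum_{i,i'=1}^me^{y(i-i')/m}.
$$

The stationary mean of $V_k^*$ is therefore

$$
F(u)=\sigma^2g(y)\Big(1,\,-\frac{1-e^{-y}}2\Big),\qquad g(y)=\chi(y)\,e^{-y}\,\frac{1-e^{-y}}y.
$$

Since $\lambda\le2$, the range of $y$ is bounded. On this range $g$ is Lipschitz and bounded away from zero and infinity, uniformly in $m$. The inversion formulas $y=-\log(1+2F_2/F_1)$ and $\sigma^2=F_1/g(y)$ show that $|\sigma-\sigma'|\le C|F(u)-F(u')|$ on $\Theta$.

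Let $\bar V$ be the average of the $V_k$, and let $\hat u$ be a measurable minimizer of $|\bar V-F(\cdot)|$ over $\Theta$. Then $|\hat\sigma-\sigma|\le C|\bar V-F(u)|$.

**Step 2: the fluctuations.** We split $V_k-F(u)$ into three terms, and show that the average of each is $O(n^{-1/2})$ in $L^2$.

The first term is $V_k-V_k^*$. No product in $V_k$ uses a probe twice. By Lemma 4.5, these terms are independent and centred given the path and the centres. They are bounded in $L^2$ by the same lemma and (2.2).

The second term is $V_k^*-\mathbb E[V_k^*\mid\mathcal F_k]$, where $\mathcal F_k$ is generated by the path up to the start of cycle $k$. These are martingale differences, also bounded in $L^2$.

For the third term, let $\xi_k=X((k-1)\Lambda)-\alpha$. A difference of two probe means in cycle $k$ is an $O(\lambda)$ multiple of $\xi_k$ plus a centred Gaussian variable independent of $\mathcal F_k$. So $\mathbb E[V_k^*\mid\mathcal F_k]$ is an affine function of $\xi_k^2$, the same for all $k$, whose stationary mean is $F(u)$. That is,

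$$
\mathbb E[V_k^*\mid\mathcal F_k]-F(u)=a\Big(\xi_k^2-\frac{\sigma^2}{2\mu}\Big),\qquad|a|\le C\lambda.
$$

The variables in parentheses have means $O(e^{-\mu(k-1)\Lambda})$ and covariances $O(e^{-\mu|k-k'|\Lambda})$. The average of the third term thus has $L^2$ norm at most $C\lambda(n\Lambda)^{-1/2}\le Cn^{-1/2}$.

Altogether $\mathbb E|\bar V-F(u)|^2\le C/n\le C\ell/T$. Theorem 4.3 supplies the matching lower bound. ∎

## 5. Illustrations

### 5.1. The value of speed and sharpness

Take $T=1$, so that $h=1/N$, and let $1/N\le d\le1$ wherever $d$ appears. The results of §4 give the following optimal orders.

| Tests available | Minimax error for $\sigma$ |
|---|---|
| One response, of the best possible shape | $N^{-1/4}$ |
| Sharp tests, no feedback | $N^{-1/3}$ |
| Sharp tests, immediate feedback | $N^{-1/2}$ |
| Delay $d$, blur $w\le(\sqrt d/N)^{1/3}$ | $N^{-1/3}d^{1/6}$ |
| Delay $d$, blur $(\sqrt d/N)^{1/3}\le w\le\sqrt d$ | $N^{-1/4}w^{1/4}d^{1/8}$ |
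| Delay $d$, blur $\sqrt d\le w\le1$ | $N^{-1/4}w^{1/2}$ |

In the fourth row a sharper assay gains at most a constant factor. In the last row the same is true of a faster laboratory. The rate $N^{-1/2}$ of full state measurements is attainable exactly when $d=O(h)$ and $w=O(\sqrt h)$.

### 5.2. Posterior uncertainty

Consider a prior on $\Theta$ under which the density of $\theta$, given $(\alpha,\mu)$, is continuously differentiable, vanishes at both endpoints, and has Fisher information at most $J_0$. The van Trees inequality [6] states that $\mathbb E(\hat\theta-\theta)^2\ge(\mathbb E\,\mathcal I+J_0)^{-1}$ for every estimator. Apply it to the posterior mean, conditionally on $(\alpha,\mu)$. Theorem 4.3 then gives

$$
\mathbb E\operatorname{Var}(\log\sigma\mid\text{data})\ge\frac1{CT/\ell+J_0}.
$$

For a fixed response the same holds with $\sqrt h$ in place of $\ell$. These bounds concern the exact posterior, so no refinement of the pseudo-likelihood in [3] can yield estimates with a smaller Bayes risk.

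### 5.3. The singular curve and the trinary filter

For a threshold $c_1$, the singular curve of [3] is $t\mapsto(c_1+e^t(\alpha-c_1),\mu,e^t\sigma)$. Its score is the score for $\theta$ plus $\alpha-c_1$ times the score for $\alpha$. Even the complete path carries information only $\mu^2T/\sigma^2$ about $\alpha$. The information bounds of Theorems 4.1 and 4.3 therefore hold along this curve too, with constants that also depend on $c_1$.

The trinary filter of [3] amounts to two sharp tests at each sampling time. The proofs in §3 allow this, since Lemma 3.1 does not require the $X_i$ to be distinct. In the proof of Theorem 4.1, let $\Psi$ be the sum of the two Stieltjes measures. It follows that the trinary filter carries information at most $CT/\sqrt h$ about $\theta$, wherever its two thresholds are placed. On a fixed window its error is thus at least of order $N^{-1/4}$, whereas one scheduled threshold per sample achieves $N^{-1/3}$.

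## 6. Conclusions

We have determined, up to constants, how much binary monotone testing can reveal about the parameter that a single threshold leaves unidentified. On a fixed window, reshaping a fixed response cannot improve on the rate of the logistic curve. Moving the threshold can, and formula (1.1) gives the exact order of the gain under delay and blur.

The results concern the OU model. They bear on a discrete epidemic only to the extent that the linear noise approximation holds at the scale of the sampling step. We have not determined the optimal constants, and the fixed-response bound is matched here only for $T\sqrt h\le1$.

## References

[1] M. Bibinger, M. Jirak and M. Reiß. Volatility estimation under one-sided errors with applications to limit order books. *Ann. Appl. Probab.* 26, 2016. arXiv:1408.3768.

[2] S. G. Bobkov. Upper bounds for Fisher information. *Electron. J. Probab.* 27, 2022.

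[3] S. Bronstein, S. Engblom and R. Marin. Bayesian inference in epidemics: linear noise analysis. arXiv:2203.10906, 2022.

[4] W. J. Dixon and A. M. Mood. A method for obtaining and analyzing sensitivity data. *J. Amer. Statist. Assoc.* 43, 1948.

[5] R. C. Farias and J.-M. Brossier. Adaptive quantizers for estimation. arXiv:1210.3583, 2012.

[6] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[7] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.

[8] A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* 5, 2001.

[9] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2009.

[10] A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory* 68, 2022. arXiv:1901.03403.

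[11] I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

[12] M. Rosenbaum. Integrated volatility and round-off error. *Bernoulli* 15, 2009.
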